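# Uniformly Valid and Optimal Borrowing of External Controls for Survival Outcomes under Latent Outcome Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls can sharpen the estimate of a restricted mean survival time difference, but they may drift from the trial controls. Gao et al. (2024) obtain an efficiency gain when the comparable controls are selected consistently, and leave type I error control under hidden drift open. We let each eligible external control carry an unobserved hazard multiplier, whose law on a given compact set depends arbitrarily on the covariates. We construct upper and lower confidence limits with uniform asymptotic coverage, however badly the multipliers are estimated. Where the covariates determine the multiplier and it can be learned, at least one limit strictly improves on the trial-only analysis, even if no external control is comparable. A matching lower bound shows that the two variances are optimal at every law in the model. When the only permitted multiplier is one, we recover the setting of Gao et al., with a variance that is never larger than theirs.

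## 1 Introduction

Trials with time-to-event endpoints often have few control events, and historical or real-world controls can supply more. Two patients with the same recorded covariates may nevertheless face different risks, because of unrecorded severity or a different standard of care. A regulator therefore needs error rates that hold uniformly over such drift, including drift that cannot be detected. Selection procedures do not give this guarantee, since a single censored outcome says little about whether its owner is comparable. This paper asks how much can be borrowed without identifying the drifted subjects, and gives the exact answer for multiplicative drift.

## 2 Related Work

**Borrowing with Non-survival Outcomes.** Efficiency bounds are known when sources share conditional distributions (Li and Luedtke, 2023) or conditional functionals (Xu et al., 2026). Gao et al. (2025) select comparable controls by penalization. Yao and Yin (2026) derive minimax corrections when the drift is finite-dimensional up to a root-$N$ perturbation. When the bias is unrestricted, strict error control generally rules out more powerful tests (Kopp-Schneider et al., 2020) and adaptive intervals (Chen et al., 2021). The randomization tests of Zhu et al. (2025) are exact, but concern the sharp null hypothesis.

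**Borrowing with Survival Outcomes.** Liu et al. (2025, Theorem 3.3) give the efficient influence function when the conditional survival curves agree across sources. The closest work is Gao et al. (2024). Their Theorems 3 and 4 establish asymptotic normality under full comparability and under consistent selection of a comparable subset. Theorem 4 is a pointwise statement, and it offers no gain when that subset is empty.

**One-sided Inference.** We use several established ideas. Mixing exponential laws produces a decreasing hazard (Proschan, 1963). One-sided efficiency bounds arise from projections onto tangent cones (van der Vaart, 1989; Rieder, 2000), and asymmetric parameter sets can permit adaptive confidence limits (Cai and Low, 2004; Armstrong and Kolesár, 2018). Ji et al. (2023) use dual feasibility to keep confidence bounds valid under arbitrary working models. The random signs in our lower bound follow Robins et al. (2009) and Balakrishnan et al. (2023).

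**Our Contributions.** We extend Theorems 3 and 4 of Gao et al. (2024) to a larger model and strengthen them in three ways.

1. Coverage is uniform over the latent multipliers, with no separation, smoothness or consistency condition on them (Theorem 2).
2. A strict gain no longer requires any comparable control (Theorems 1 and 3).
3. No uniformly valid procedure does better, at any law in the model (Theorem 4).

The method gives up unbiasedness and controls only the sign of the bias. A small quadratic margin in that bias then absorbs the interaction between the unknown drift and the errors of the other fitted functions.

## 3 Methodology

### 3.1 Notation and Assumptions

We observe $N$ independent and identically distributed subjects. Each has covariates $X$, a trial indicator $R$, a treatment $A$, a follow-up time $Y=\min(T,C,\tau)$, and $\Delta=\mathbf 1\{T\le\min(C,\tau)\}$. The index $g\in\{1,0,\mathrm e\}$ labels trial treated subjects, trial controls and external controls.

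Let $\pi_g(x)$ be the probability of group $g$ given $X=x$, and put $\pi_R=\pi_1+\pi_0$ and $p=P(R=1)$. Given $X$ and the group, $T$ has survival function $S_g$ and cumulative hazard $\Lambda_g$, and $C$ has survival function $G_g$. Write $y_g=\pi_gS_gG_g$. We usually suppress the arguments $(t,x)$. Time integrals run over $[0,\tau]$ unless limits are shown.

The target is the restricted mean survival time difference
$$\theta=E\{\min(T^{(1)},\tau)-\min(T^{(0)},\tau)\mid R=1\}.$$

**Assumption 1 (Randomization and censoring).** $T=T^{(A)}$, and $T^{(a)}\perp A\mid X,R=1$ for $a=0,1$. Given $X$ and the group, $T\perp C$.

Hence $\theta=E(\mu_1-\mu_0\mid R=1)$, where $\mu_a=\int S_a\,dt$.

**Assumption 2 (Bounds).** For some $c\in(0,1)$, $\pi_g\ge c$, the trial hazards $\lambda_0,\lambda_1$ lie in $[c,1/c]$, and the censoring hazards $\lambda_g^C$ lie in $[0,1/c]$.

**Assumption 3 (Latent drift).** There are a known compact set $\mathcal Z\subset[c,1/c]$, a possibly unknown set $\mathcal A$ of covariate values, and an unknown probability kernel $Q_x$ on $\mathcal Z$ such that
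$$S_{\mathrm e}(t\mid x)=\int_{\mathcal Z}\exp\{-z\Lambda_0(t\mid x)\}\,Q_x(dz),\qquad x\in\mathcal A,\quad t\le\tau .$$
Outside $\mathcal A$ the external survival law is unrestricted.

Thus an external control in $\mathcal A$ has hazard $Z\lambda_0(t\mid X)$ for a hidden $Z\sim Q_X$, and is comparable when $Z=1$. If $\mathcal Z=\{1\}$, then $\mathcal A$ is the comparable set of Gao et al. (2024). Larger sets $\mathcal Z$ allow covariate-dependent hazard ratios, frailties and hidden subgroups. Boundedness aside, four of their five simulation designs have this form with $\mathcal A$ equal to the whole covariate space.

Let $\mathcal A^\circ$ be the set of $x\in\mathcal A$ at which $Q_x$ is a point mass, and let $\rho(x)$ be its location.

### 3.2 Optimal Borrowing with a One-sided Bias

Put $H_a=\pi_R\,y_a^{-1}\int_t^\tau S_a\,ds$ and $M_g(t)=\mathbf 1(\text{group }g)\{\Delta\mathbf 1(Y\le t)-\Lambda_g(t\wedge Y)\}$. For a bounded weight $w(t,x)$ vanishing outside $\mathcal A^\circ$, define
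$$
\begin{aligned}
\phi^{\rm rct}&=R(\mu_1-\mu_0)-\int H_1\,dM_1+\int H_0\,dM_0,\\
\phi_w&=\phi^{\rm rct}+\int w\Big(\frac{dM_{\mathrm e}}{\rho y_{\mathrm e}}-\frac{dM_0}{y_0}\Big).
\end{aligned}\tag{1}
$$
Let $V(w)=p^{-2}E(\phi_w-R\theta)^2$. Then $V^{\rm rct}=V(0)$ is the usual trial-only efficiency bound.

Suppose (1) is computed with $\rho$ while the true multiplier at $x$ is $z$. The added term then has conditional mean
$$\frac1\rho\int w\,\ell_{z,\rho}(\Lambda_0)\,d\Lambda_0,\qquad \ell_{z,\rho}(u)=(z-\rho)e^{-(z-\rho)u}.\tag{2}$$
This is an entire function of $z$. If $\mathcal Z$ is infinite, uniqueness of Laplace transforms shows that only $w=0$ makes it vanish on $\mathcal Z$.

An upper confidence limit, however, only needs (2) to be nonnegative, and a lower limit only needs it to be nonpositive. We index these cases by $\sigma=+1$ and $\sigma=-1$.

Let $\mathcal C_\rho$ be the uniform closure, on $[0,\tau/c]$, of the convex cone generated by $\{\ell_{z,\rho}:z\in\mathcal Z\}$. For $x\in\mathcal A^\circ$, set
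$$\omega=\{y_0^{-1}+(\rho y_{\mathrm e})^{-1}\}^{-1},\qquad \langle a,b\rangle_x=\int ab\,\omega\,d\Lambda_0 ,$$
and let $f^\sigma$ minimize $\|H_0+\sigma f(\Lambda_0)\|_x^2$ over $f\in\mathcal C_\rho$. For finite $\mathcal Z$ this is a nonnegative least squares problem. Define
$$
\begin{aligned}
w^\sigma&=\mathbf 1_{\mathcal A^\circ}\,\omega\{H_0+\sigma f^\sigma(\Lambda_0)\},\\
V^\sigma&=V^{\rm rct}-p^{-2}E\big\{\mathbf 1_{\mathcal A^\circ}\|H_0+\sigma f^\sigma(\Lambda_0)\|_X^2\big\},\\
V^{\rm ph}&=V^{\rm rct}-p^{-2}E\big\{\mathbf 1_{\mathcal A^\circ}\min_{a\in\mathbb R}\|H_0-a\|_X^2\big\}.
\end{aligned}
$$
The benchmark $V^{\rm ph}$ is the least $V(w)$ subject to $\int w\,d\Lambda_0=0$. That is the orthogonality condition one would impose if $\rho(x)$ were unknown but hidden heterogeneity were known to be absent.

**Theorem 1.** Under Assumptions 1–3:

(a) The weight $w^\sigma$ minimizes $V(w)$ among the weights for which $\sigma$ times (2) is nonnegative for all $z\in\mathcal Z$ and $x\in\mathcal A^\circ$. The minimum is $V^\sigma\le V^{\rm rct}$.

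(b) For every $\mathcal Z$,
$$(V^{\rm rct}-V^+)+(V^{\rm rct}-V^-)\ \ge\ V^{\rm rct}-V^{\rm ph}.$$
The right side is strictly positive whenever $P(X\in\mathcal A^\circ)>0$.

(c) If $H_0$ is nonincreasing in $t$ on $\mathcal A^\circ$, then $V^+\le V^{\rm ph}$. Equality holds if, in addition, $\rho$ takes values in the interior of $\mathcal Z$.

Under the condition in (c), protection against hidden heterogeneity costs the upper limit nothing relative to $V^{\rm ph}$. Differentiating $\log H_0$ shows that the condition holds if $(\tau-t)(\lambda_0+\lambda_0^C)\le1$. It also holds if $\lambda_0$ is nondecreasing and trial controls are not censored before $\tau$.

**Comparison with Gao et al. (2024).** Take $\mathcal Z=\{1\}$, so that $\mathcal C_1=\{0\}$ and $w^\pm=\mathbf 1_{\mathcal A}\,\omega H_0$. Their influence function is $(\phi_w-R\theta)/p$ for a weight $w_{\rm G}$ given in Appendix A.2, and
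$$V(w_{\rm G})-V^\pm=p^{-2}E\,\mathbf 1_{\mathcal A}\int\frac{(w_{\rm G}-\omega H_0)^2}{\omega}\,d\Lambda_0\ \ge0.\tag{3}$$
Their variance ratio, taken conditionally on $X$, equals one under comparability. In that case (3) is strict unless $G_0=G_{\mathrm e}$ almost everywhere on $\mathcal A$. When $\mathcal A$ is the whole space, $\omega H_0$ gives the pooled influence function of Liu et al. (2025), so that special case is theirs.

### 3.3 Selective Borrowing with Uniform Coverage

Fix a level $\alpha\in(0,1/2)$ and put $q_\alpha=\Phi^{-1}(1-\alpha)$.

> **Algorithm 1: One-sided borrowing for survival outcomes**
>
> *Preparation.* Set aside $n_0=o(N)$ training subjects. Let $\mathbb P_n$ average over the other $n=N-n_0$. Choose $\kappa_N\in(0,1]$ with $\kappa_N\to0$.
>
> *Step 1.* On the training data, fit $\pi_g,\lambda_0,\lambda_1,\lambda_g^C$ within the bounds of Assumption 2. From the same data, by any method, choose a borrowing set $\hat{\mathcal A}$ and a working multiplier $\hat\rho(x)\in\mathcal Z$. Put $\hat\Lambda_{\mathrm e}=\hat\rho\hat\Lambda_0$.
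>
> *Step 2.* Compute the plug-in versions of the quantities in Section 3.2. Obtain $\hat\phi^\sigma$ from (1) with the weight
> $$\hat w^\sigma=\mathbf 1_{\hat{\mathcal A}}\Big[\hat\omega\{\hat H_0+\sigma\hat f^\sigma(\hat\Lambda_0)\}+\sigma\kappa_N\{\hat\Lambda_0(\tau)/2-\hat\Lambda_0(t)\}\Big].$$
>
> *Step 3.* For $j\in\{+,-,\mathrm{rct}\}$, compute
> $$\hat\theta^j=\frac{\mathbb P_n\hat\phi^j}{\mathbb P_nR},\qquad \hat V^j=\frac{\mathbb P_n(\hat\phi^j-R\hat\theta^j)^2}{(\mathbb P_nR)^2}.$$
>
> *Step 4.* Report $U^\sigma=\hat\theta^j+\sigma q_\alpha(\hat V^j/n)^{1/2}$. Here $j=\sigma$ if $\sigma\sqrt n(\hat\theta^\sigma-\hat\theta^{\rm rct})\le\log N$, and $j=\mathrm{rct}$ otherwise.

The upper limit is $U^+$ and the lower limit is $U^-$. Step 4 returns to the trial-only limit when borrowing would be very conservative.

Expectations of fitted functions are conditional on the training data. With $\|a\|=\sup_{t\le\tau}\{Ea(t,X)^2\}^{1/2}$, let
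$$
\begin{aligned}
\varepsilon_S&=\sum_{a=0,1}\|\hat S_a-S_a\|,&\varepsilon_\pi&=\sum_g\|\hat\pi_g-\pi_g\|,\\
\varepsilon_C&=\sum_g\|\hat\lambda_g^C-\lambda_g^C\|,&\varepsilon_G&=\|\hat G_{\mathrm e}-G_{\mathrm e}\|,
\end{aligned}
$$
and
$$\eta_N=\varepsilon_S(\varepsilon_\pi+\varepsilon_C)+\frac{(\varepsilon_S+\varepsilon_G)^2}{\kappa_N}+P(X\in\hat{\mathcal A}\setminus\mathcal A).$$
If $\mathcal Z=\{1\}$, the middle term is omitted.

**Assumption 4 (Nuisance rates).** $\eta_N=o_P(N^{-1/2})$.

This assumption does not involve $\hat\rho$. The first two terms of $\eta_N$ are small enough if the four errors are $O_P(n_0^{-a})$ for some $a>1/4$, with $n_0=\lceil N/\log N\rceil$ and $\kappa_N=1/\log N$. The last term only concerns drift outside the multiplicative model. It is zero for every selection rule when $\mathcal A$ is the whole space.

**Lemma 1.** Let $\theta_*^j=E\hat\phi^j/p$ and $d_N^2=E\,\mathbf 1_{\hat{\mathcal A}\cap\mathcal A}\int(z-\hat\rho)^2Q_X(dz)$. Under Assumptions 1–3, there is a constant $K$, depending only on $c$ and $\tau$, such that
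$$|\theta_*^{\rm rct}-\theta|\le K\eta_N,\qquad \sigma(\theta_*^\sigma-\theta)\ge K^{-1}\kappa_Nd_N^2-K\eta_N .$$

Up to a negligible term, errors about the multipliers can therefore only move a limit outward.

**Theorem 2 (Uniform coverage).** Along every sequence of laws satisfying Assumptions 1–4 with the same $c$ and $\tau$,
$$\limsup_{N\to\infty}P\{\sigma(U^\sigma-\theta)<0\}\le\alpha,\qquad\sigma=\pm1.$$
The kernels $Q_x$ may change arbitrarily with $N$, and $\hat\rho$ need not converge.

The accuracy of $\hat\rho$ matters only for precision. Let $B$ be the event that $\hat\rho(X)\ne\rho(X)$ and at least one of them is a boundary point of $\mathcal Z$.

**Assumption 5 (Learnable drift).** The quantities $\varepsilon_S$, $\varepsilon_\pi$, $\varepsilon_C$ and $P(X\in\mathcal A^\circ\setminus\hat{\mathcal A})$ are $o_P(1)$, and
$$P(X\in\hat{\mathcal A}\setminus\mathcal A^\circ)+E\big[\mathbf 1_{\hat{\mathcal A}\cap\mathcal A^\circ}\{(\hat\rho-\rho)^2+\mathbf 1_B\}\big]=o_P(N^{-1/2}).$$

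**Theorem 3 (Efficiency gain).** At a fixed law satisfying Assumptions 1–5,
$$\sqrt N(\hat\theta^\sigma-\theta)\overset d\to \mathcal N(0,V^\sigma),\qquad \hat V^\sigma\overset P\to V^\sigma .$$
Moreover, for every real $b$,
$$P\{\sigma\sqrt N(U^\sigma-\theta)<b\}\to\Phi\big(b/\sqrt{V^\sigma}-q_\alpha\big).\tag{4}$$

For $\mathcal Z=\{1\}$, this gives the asymptotic normality in Theorems 3 and 4 of Gao et al. (2024), with the variance reduced by (3). Exact selection is not needed: we allow $o(\sqrt N)$ false inclusions and $o(N)$ false exclusions. The product-rate condition has the same form as theirs, although we also assume bounded hazards and a vanishing training fraction.

### 3.4 Optimality among Uniformly Valid Procedures

Fix a law $P$ satisfying Assumptions 1–3. Let $\mathcal P_{N,M}$ consist of the laws that

- satisfy Assumptions 1–3 with the same $\mathcal A$ and $\mathcal Z$, and with $c/2$ in place of $c$;
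- have the treatment and censoring mechanisms of $P$;
- have trial hazards and a density of $(X,R)$ within factors $1\pm M/\sqrt N$ of those of $P$.

The drift is otherwise free. Call a sequence of statistics $U_N$ *locally valid in direction $\sigma$* if, for every $M$,
$$\limsup_{N\to\infty}\ \sup_{P'\in\mathcal P_{N,M}}P'\big[\sigma\{U_N-\theta(P')\}<0\big]\le\alpha .$$

**Theorem 4 (Optimality).** Suppose that $X$ has a nonatomic law, or that $\mathcal A^\circ=\mathcal A$. Every $U_N$ that is locally valid in direction $\sigma$ satisfies, for all $b>0$,
$$\limsup_{N\to\infty}P\{\sigma\sqrt N(U_N-\theta)<b\}\le\Phi\big(b/\sqrt{V^\sigma}-q_\alpha\big).$$
Some locally valid sequence attains equality for all $b>0$.

Thus (4) cannot be improved. A Wald limit built from an estimator that is asymptotically $\mathcal N(\theta,V/N)$ at $P$, with $V<V^\sigma$, cannot be uniformly valid.

The theorem also covers covariate values at which comparable and drifted subjects are mixed. These lie outside $\mathcal A^\circ$. With nonatomic covariates, they contribute no gain to any locally valid procedure, even if the two types are well separated.

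## 4 Examples

Take no censoring, no covariate effects, and a constant control hazard with $\lambda_0\tau=1$. In terms of $u=\Lambda_0(t)\in[0,1]$, we have $H_0\propto1-e^{u-1}$.

**Comparable controls.** If $\rho=1$, then $\omega\propto e^{-u}$. The table shows the share of the full pooling gain that survives uniform protection against $\mathcal Z$.

| Permitted multipliers $\mathcal Z$ | Upper limit | Lower limit |
|---|---|---|
| $\{1\}$ | 100% | 100% |
| $\{1,10\}$ | 100% | 48% |
| $\{1,5\}$ | 100% | 18% |
| Any set with 1 in its interior | 14% | below 0.3% |

The middle rows are projections onto a single ray. The last row uses Theorem 1(c) and the fact that the cone contains all decreasing affine functions.

**No comparable controls.** Let $\rho=2$ and $\mathcal Z=[1/2,4]$. Consistent selection of comparable controls discards the whole external sample, whereas Theorem 1 gives $V^+=V^{\rm ph}<V^{\rm rct}$. Here $\ell_{1,2}(u)=-e^u$, so $H_0$ lies in the cone and $V^-=V^{\rm rct}$. Equality can therefore hold in Theorem 1(b).

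## 5 Discussion

Uniform error control and an efficiency gain are compatible under hidden multiplicative drift, and $V^\pm$ describe exactly how far. The gain can be very asymmetric. The upper limit establishes efficacy when the event is desirable, as in the migraine application of Gao et al. (2024). The lower limit does so when the event is adverse, and Section 4 shows that it may gain little unless drifted subjects are separated from comparable ones. The two limits have different centers and can cross, though only when one of them fails to cover.

Two restrictions remain. Drift outside the multiplicative model must still be screened out at the rate in Assumption 4. Also, Theorem 4 places no smoothness on the trial hazards, in keeping with a framework based on convergence rates. We do not know whether such smoothness would allow gains outside $\mathcal A^\circ$.

## Appendix A: Proofs

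The symbol $\lesssim$ hides constants depending only on $c$ and $\tau$.

### A.1 Preliminaries

**Lemma A.1.**

(i) Each $f\in\mathcal C_\rho$ is nonincreasing, and $\sup|f|+\mathrm{Lip}(f)\lesssim\|f\|_{L_2[0,c\tau]}$.

(ii) If $\rho$ is interior to $\mathcal Z$, then $\mathcal C_\rho$ consists of all $f$ with $-f'(u)=\int_{\mathcal Z}e^{-(z-\rho)u}\nu(dz)$ for a finite positive measure $\nu$. In particular, it contains all constants.

(iii) The minimizer $f^\sigma(\Lambda_0)$ exists and is unique. The weights $w^\sigma$ and $\hat w^\sigma$ are uniformly bounded and uniformly Lipschitz in $t$.

(iv) Fix $x\in\mathcal A^\circ$. Suppose a sequence of fits has $\hat\pi_g\to\pi_g$, and $\hat S_0\to S_0$ and $\hat G_g\to G_g$ uniformly in $t$. Suppose also that $\hat\rho\to\rho$, where either $\rho$ is interior to $\mathcal Z$ or eventually $\hat\rho=\rho$. Then $\hat f^\sigma(\hat\Lambda_0)\to f^\sigma(\Lambda_0)$ uniformly.

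*Proof.* (i) A finite nonnegative combination of generators has $-f'(u)=\sum_ia_i\delta_i^2e^{-\delta_iu}$, with $a_i\ge0$ and $|\delta_i|\le1/c$. Hence $\max|f'|\lesssim m:=\min|f'|$. Monotonicity gives $\int_0^{c\tau}f^2\ge m^2(c\tau)^3/12$. This bounds the Lipschitz constant, and then the supremum. Both bounds pass to uniform limits.

(ii) The stated set is a convex cone containing the generators. It is closed, because $\nu(\mathcal Z)\lesssim f(0)-f(c\tau)$ and bounded sets of measures on $\mathcal Z$ are relatively weakly compact.

Conversely, $\ell_{z,\rho}/|z-\rho|\to\pm1$ as $z\to\rho$ from the two sides, so $\mathcal C_\rho$ contains the constants. It then contains every function with derivative $-e^{-(z-\rho)u}$, for $z\in\mathcal Z\setminus\{\rho\}$. Finitely supported measures on $\mathcal Z\setminus\{\rho\}$ are weakly dense, which gives the reverse inclusion.

(iii) The function $\omega$ is bounded above and away from zero, and $\Lambda_0(\tau)\ge c\tau$. By (i) and the Arzelà–Ascoli theorem, the criterion has compact sublevel sets. Strict convexity gives uniqueness as a function of $t$. Comparison with $f=0$ gives $\|f^\sigma(\Lambda_0)\|_x\le2\|H_0\|_x$. Now apply (i), noting that $H_0$, $\omega$ and $\Lambda_0$ are bounded and Lipschitz. The same argument applies to the fits.

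(iv) Every subsequence of $\hat f^\sigma$ has a uniformly convergent further subsequence. Its limit lies in $\mathcal C_\rho$, by closedness if $\hat\rho=\rho$, and by (ii) and weak compactness otherwise. Since the generators converge, every element of $\mathcal C_\rho$ is a uniform limit of elements of $\mathcal C_{\hat\rho}$. The fitted criteria converge along uniformly convergent sequences, because $d\hat\Lambda_0\to d\Lambda_0$ weakly. The limit is therefore a minimizer, and uniqueness finishes the proof. ∎

### A.2 Proof of Theorem 1 and Equation (3)

Given $X$, martingale integrals from different groups are centered and orthogonal, and $E\{(\int a\,dM_g)^2\mid X\}=\int a^2y_g\,d\Lambda_g$. Writing $w=\omega r$ on $\mathcal A^\circ$, we obtain
$$V(w)=V^{\rm rct}-p^{-2}E\,\mathbf 1_{\mathcal A^\circ}\{2\langle r,H_0\rangle_X-\|r\|_X^2\}.\tag{5}$$
Fix $x$, identify $f$ with $f(\Lambda_0)$, and put $r^\sigma=H_0+\sigma f^\sigma$. The first-order conditions for minimization over a cone are
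$$\sigma\langle r^\sigma,f\rangle_x\ge0\quad(f\in\mathcal C_\rho),\qquad\langle r^\sigma,f^\sigma\rangle_x=0.\tag{6}$$

(a) By (6), $w^\sigma$ is feasible. Any feasible $r$ has $\sigma\langle r,f^\sigma\rangle_x\ge0$, so
$$2\langle r,H_0\rangle_x-\|r\|_x^2\le2\langle r,r^\sigma\rangle_x-\|r\|_x^2\le\|r^\sigma\|_x^2 .$$
Equality holds at $r=r^\sigma$.

(b) Let $h$, $a$ and $b$ be $H_0$, $f^+$ and $f^-$ after subtracting their means under $\omega\,d\Lambda_0$. Centering does not increase a norm. Both $a$ and $b$ are nonincreasing, so Chebyshev's association inequality gives $\langle a,b\rangle_x\ge0$. Therefore
$$
\begin{aligned}
\|r^+\|_x^2+\|r^-\|_x^2&\ge\|h+a\|_x^2+\|h-b\|_x^2\\
&=\|h\|_x^2+\|h+a-b\|_x^2+2\langle a,b\rangle_x\ \ge\ \|h\|_x^2 .
\end{aligned}
$$
The continuous function $H_0$ is positive before $\tau$ and zero at $\tau$, so $\|h\|_x>0$. Integrating over $\mathcal A^\circ$ proves (b).

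(c) If $h$ is nonincreasing, then $\langle h,a\rangle_x\ge0$ and $\|r^+\|_x^2\ge\|h\|_x^2$. For interior $\rho$ the cone contains the constants, which gives the reverse inequality. ∎

To prove (3), let $M_g^C$ be the censoring martingale. For a subject in group $g\in\{0,\mathrm e\}$ with survival function $S_0$,
$$\frac{\mathbf 1(Y>t)}{S_0(t)G_g(t)}=1-\int_0^t\frac{dM_g+dM_g^C}{S_0G_g},\qquad t<\tau .$$
The augmented residuals in Appendix A.5 of Gao et al. (2024) therefore equal $-S_0(t)\int_0^t dM_g/(S_0G_g)$. Integrating their influence function over $t$ gives (1) with
$$w_{\rm G}(t)=\mathbf 1_{\mathcal A}\,\pi_R\int_t^\tau S_0(s)\frac{v(s)\pi_{\mathrm e}}{\pi_0+v(s)\pi_{\mathrm e}}\,ds,$$
where $v$ is their variance ratio. Completing the square in (5) proves (3). When $v=1$, we have on $\mathcal A$
$$w_{\rm G}=\frac{\pi_{\mathrm e}}{\pi_0+\pi_{\mathrm e}}\,y_0H_0,\qquad\omega H_0=\frac{\pi_{\mathrm e}G_{\mathrm e}}{\pi_0G_0+\pi_{\mathrm e}G_{\mathrm e}}\,y_0H_0 .$$
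Before $\tau$, these agree exactly when $G_0=G_{\mathrm e}$.

### A.3 Proof of Lemma 1

For Lipschitz $a$ and $F$ with $F(0)=0$, integration by parts gives
$$\Big|\int a\,dF\Big|\le|a(\tau)F(\tau)|+\int|a'F|\,dt.\tag{7}$$
Put $\gamma(s)=1-e^{-s}$ and $\beta_g=\pi_gG_g/(\hat\pi_g\hat G_g)$. Then $\beta_g$ is bounded and Lipschitz in $t$, and $\|\beta_g-1\|+\|\beta_g'\|\lesssim\varepsilon_\pi+\varepsilon_C$.

**The trial-only term.** Let $F_a=1-S_a/\hat S_a$ and $L_a(t)=\int_t^\tau\hat S_a\,ds$. Then $\int L_a\,dF_a=\hat\mu_a-\mu_a$, and so
$$E\Big(R\hat\mu_a-\int\hat H_a\,d\hat M_a\,\Big|\,X\Big)-\pi_R\mu_a=\int L_a(\pi_R-\hat\pi_R\beta_a)\,dF_a .$$
By (7) and the Cauchy–Schwarz inequality, the mean of the right side is $O\{\varepsilon_S(\varepsilon_\pi+\varepsilon_C)\}$. This proves the first claim.

**The borrowing term.** The difference $\hat\phi^\sigma-\hat\phi^{\rm rct}$ is bounded, so the set $\hat{\mathcal A}\setminus\mathcal A$ contributes $O(\eta_N)$ to its mean.

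Fix $x\in\hat{\mathcal A}\cap\mathcal A$. Write $D=\Lambda_0-\hat\Lambda_0$, $\delta=z-\hat\rho$ and $\hat w=\hat w^\sigma$. By Assumptions 1 and 3, the conditional mean of the difference is the $Q_x$-average of
$$\hat\rho^{-1}\int\hat w\beta_{\mathrm e}\,d\gamma(\delta\hat\Lambda_0+zD)-\int\hat w\beta_0\,d\gamma(D).\tag{8}$$

Define $W=\gamma(\delta\hat\Lambda_0+zD)-\gamma(\delta\hat\Lambda_0)-\hat\rho\gamma(D)$. Then
$$W=\{e^{-\delta\hat\Lambda_0}\gamma(zD)-\gamma(\hat\rho D)\}+\{\gamma(\hat\rho D)-\hat\rho\gamma(D)\}.$$
The first bracket vanishes at $\delta=0$ and has derivative $O(|D|)$ in $\delta$. The second vanishes at $\hat\rho=1$ and has derivative $O(D^2)$ in $\hat\rho$. Hence $|W|\lesssim|\delta D|+|\hat\rho-1|D^2$.

With $a_x=\pi_{\mathrm e}/(\hat\pi_{\mathrm e}\hat\rho)$, expression (8) equals
$$
\begin{aligned}
&a_x\int\hat w\,\ell_{z,\hat\rho}(\hat\Lambda_0)\,d\hat\Lambda_0
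+a_x\int\hat w\Big(\frac{G_{\mathrm e}}{\hat G_{\mathrm e}}-1\Big)d\gamma(\delta\hat\Lambda_0)\\
&\qquad+\int\hat w(\beta_{\mathrm e}-\beta_0)\,d\gamma(D)+\hat\rho^{-1}\int\hat w\beta_{\mathrm e}\,dW .
\end{aligned}\tag{9}
$$
Bound the second term directly, and the last two by (7) and Lemma A.1(iii). After averaging over $z$ and $x$, the Cauchy–Schwarz inequality bounds these three terms by a constant times
$$d_N(\varepsilon_G+\varepsilon_S)+\varepsilon_S(\varepsilon_\pi+\varepsilon_C)+\varepsilon_S^2.\tag{10}$$
If $\mathcal Z=\{1\}$, then $\delta=W=0$ and only the third term of (9) remains. The lemma follows in that case.

For the first term of (9), put $\bar u=\hat\Lambda_0(\tau)\ge c\tau$. The fitted version of (6) and integration by parts give
$$
\begin{aligned}
\sigma\int\hat w\,\ell_{z,\hat\rho}(\hat\Lambda_0)\,d\hat\Lambda_0
&\ge\kappa_N\delta\int_0^{\bar u}(\bar u/2-u)e^{-\delta u}\,du\\
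&=\frac{\kappa_N\delta^2}{2}\int_0^{\bar u}u(\bar u-u)e^{-\delta u}\,du\ \gtrsim\ \kappa_N\delta^2 .
\end{aligned}
$$
Since $a_x$ is bounded away from zero, $\sigma$ times the averaged first term is at least $k\kappa_Nd_N^2$ for a constant $k>0$. Finally, for any constant $K'$,
$$K'd_N(\varepsilon_G+\varepsilon_S)\le\frac k2\kappa_Nd_N^2+\frac{K'^2(\varepsilon_G+\varepsilon_S)^2}{2k\kappa_N}.$$
Combining this with (10) proves the second claim. ∎

### A.4 Proof of Theorem 2

Condition on the training data. The variables $\hat\phi^j-R\theta_*^j$ are then independent, centered and uniformly bounded.

Their variance is also bounded away from zero. Indeed, given $X$, compare a treated subject with an event at $t\le\tau/2$ and one followed to $\tau$ without an event. The two values differ by at least $\hat H_1(t)\gtrsim1$, and both types of outcome have conditional probability $\gtrsim1$.

The Berry–Esseen and Chebyshev inequalities now show that
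$$\sqrt n\,(\hat\theta^j-\theta_*^j)/(\hat V^j)^{1/2}$$
is asymptotically standard normal, uniformly over laws and training samples. Also, $\hat V^j$ is bounded above and away from zero with probability tending to one.

By Assumption 4, we may restrict to training samples with $\sqrt N\eta_N\le a_N$, for some deterministic $a_N\to0$. By Lemma 1, each of the two candidate limits in Step 4 then fails with conditional probability at most $\alpha+o(1)$.

It remains to account for the choice between them. Let $m_N=\sigma\sqrt n(\theta_*^\sigma-\theta_*^{\rm rct})$, which is fixed by the training data. The statistic in Step 4 equals $m_N+O_P(1)$.

- If $m_N\le(\log N)/2$, the borrowing limit is reported with probability $1-o(1)$.
- If $m_N>(\log N)/2$, then $\sigma\sqrt n(\theta_*^\sigma-\theta)\ge(\log N)/2-o(1)$. The borrowing limit fails with probability $o(1)$, and we apply the union bound to the two candidates.

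In both cases the conditional failure probability is at most $\alpha+o(1)$, uniformly. Averaging over the training data completes the proof. ∎

### A.5 Proof of Theorem 3

We first bound the bias in absolute value. The set $\hat{\mathcal A}\setminus\mathcal A^\circ$ contributes $o_P(N^{-1/2})$ by boundedness. On $\hat{\mathcal A}\cap\mathcal A^\circ$ we have $z=\rho$.

If $\hat\rho$ is interior to $\mathcal Z$, Lemma A.1(ii) and (6) give $\int\hat w^\sigma d\hat\Lambda_0=0$. The first term of (9) is then $O(\delta^2)$. If $\hat\rho$ is a boundary point, that term is $O(\mathbf 1_B)$. Assumption 5 also gives $d_N^2=o_P(N^{-1/2})$. The bounds on the other terms of (9) and Assumption 4 therefore yield $\theta_*^\sigma-\theta=o_P(N^{-1/2})$.

The true and fitted $S_a$ and $G_g$ are uniformly Lipschitz in $t$. Their convergence in $\|\cdot\|$ thus implies uniform convergence in $t$, in probability jointly over the training data and $X$. Apply Lemma A.1(iv) along almost surely convergent subsequences, using Assumption 5 and $\kappa_N\to0$. This shows that $\hat w^\sigma\to w^\sigma$ in the same sense.

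By (7) and bounded convergence, $E(\hat\phi^\sigma-\phi_{w^\sigma})^2=o_P(1)$. Chebyshev's inequality, applied conditionally on the training data, gives
$$\hat\theta^\sigma-\theta=p^{-1}\mathbb P_n(\phi_{w^\sigma}-R\theta)+o_P(N^{-1/2}),\qquad\hat V^\sigma=V^\sigma+o_P(1).$$
Since $n/N\to1$, the central limit theorem gives asymptotic normality. Finally, $\sqrt n(\hat\theta^\sigma-\hat\theta^{\rm rct})=O_P(1)$, so Step 4 selects $j=\sigma$ with probability tending to one. This proves (4). ∎

### A.6 Proof of Theorem 4

Write $w=w^\sigma$. We construct perturbations of $P$, indexed by $\vartheta\ge0$, whose score approximates $s_*=\sigma(\phi_w-R\theta)$. Note that $Es_*^2=p^2V^\sigma$.

**Step 1: the trial.** Multiply the density of $(X,R)$ by $1+\vartheta\sigma R(\mu_1-\mu_0-\theta)$. Multiply $\lambda_a$ by $1+\vartheta h_a$, where
$$h_1=-\sigma H_1,\qquad h_0=\sigma(H_0-w/y_0).$$
This produces the trial part of $s_*$ exactly. Direct differentiation and (6) give
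$$\frac{d\theta}{d\vartheta}\Big|_{\vartheta=0}=\frac\sigma p\Big(p^2V^{\rm rct}-E\int wH_0\,d\Lambda_0\Big)=\sigma pV^\sigma.\tag{11}$$

Outside $\mathcal A$, hold the conditional external survival law fixed. Inside $\mathcal A$, the change in $\lambda_0$ induces an external score $\int\tilde h\,dM_{\mathrm e}$ with $\tilde h$ bounded, and $\tilde h=h_0$ on $\mathcal A^\circ$. To reach $s_*$, we must add the following direction to $\tilde h$:
$$\frac{\sigma w}{\rho y_{\mathrm e}}-h_0=f^\sigma(\Lambda_0)\ \text{ on }\mathcal A^\circ,\qquad-\tilde h\ \text{ on }\mathcal A\setminus\mathcal A^\circ.\tag{12}$$

**Step 2: directions available on $\mathcal A^\circ$.** Move mass $\vartheta a$ of $Q_x$ from $\rho$ to $z\in\mathcal Z$, where $a\ge0$. For an external subject this adds the score
$$a\big\{(z/\rho)^\Delta e^{-(z-\rho)\Lambda_0(Y)}-1\big\}=\frac a\rho\int\ell_{z,\rho}(\Lambda_0)\,dM_{\mathrm e}.$$
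Finite sums of such moves approximate every direction in $\mathcal C_\rho$, including $f^\sigma$.

**Step 3: directions available on $\mathcal A\setminus\mathcal A^\circ$.** Let $\bar z$ be the mean of $Q_x$. Put
$$k(z)=c(z-\bar z)/2,\qquad J(u)=\int k(z)e^{-zu}\,Q_x(dz),$$
so that $|k|\le1/2$ and $J(0)=0$.

Take a sign $\xi=\pm1$, a real number $a$, and a polynomial $F$ with $F(0)=0$. Replace $Q_x$ by $\{1+(\xi+\vartheta a)k\}Q_x$, and add $\xi\vartheta F(\Lambda_0)$ to the cumulative control hazard of Step 1. Now average the resulting laws over a fair sign.

At $\vartheta=0$ the average is the original law. The added hazard term cancels from the trial score. The derivative of $S_{\mathrm e}$ acquires the extra term
$$aJ(u)+J'(u)F(u),\qquad u=\Lambda_0(t).\tag{13}$$

We claim that the functions (13) are dense in the space $\mathcal H$ of absolutely continuous functions on $[0,\Lambda_0(\tau)]$ that vanish at zero, normed by the $L_2$ norm of the derivative. As $Q_x$ is not a point mass, differentiation shows that $e^{\bar zu}J(u)$ is strictly decreasing and $e^{\bar zu}J'(u)$ is strictly increasing. Hence $J(u)\ne0$ for $u>0$, and $J'$ has at most one zero $u_*$ in the interval.

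If $J'$ has no zero, division by $J'$ and polynomial approximation prove the claim. Otherwise, the same argument covers all elements of $\mathcal H$ that vanish near $u_*$. These are dense among the elements that vanish at $u_*$. That subspace is all of $\mathcal H$ if $u_*=0$, and together with $J$ it spans $\mathcal H$ if $u_*>0$. This proves the claim.

A hazard direction $h$ corresponds to the survival derivative $-S_{\mathrm e}(t)\int_0^th\,d\Lambda_{\mathrm e}$. This map is an isomorphism from $L_2$ onto $\mathcal H$, since the hazards are bounded above and away from zero. So every direction, including $-\tilde h$, can be approximated.

**Step 4: a measurable, bounded choice.** Restrict Steps 2 and 3 to rational coefficients and a countable dense subset of $\mathcal Z$, and enumerate the resulting moves. At each $x$, use the first of the first $m$ moves whose direction is within $\epsilon$ of (12) in $L_2(dt)$. If there is none, make no move.

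Let $\bar P_\vartheta$ be the law of one observation, averaged over the sign. All coefficients are bounded, so
$$d\bar P_\vartheta/dP=1+\vartheta s+O(\vartheta^2)$$
uniformly, for a bounded score $s$. By dominated convergence, $E(s-s_*)^2$ can be made arbitrarily small by taking $\epsilon$ small and then $m$ large.

**Step 5: returning to the model.** Fix $v>b/(pV^\sigma)$ and put $\vartheta=v/\sqrt N$. If $\mathcal A^\circ=\mathcal A$, there are no signs, and we set $P_\xi=\bar P_\vartheta$ below.

Otherwise, partition the covariate space into $N^3$ cells of equal probability and give each cell an independent fair sign. Each sign vector $\xi$ defines a law $P_\xi$. For a fixed $M$ and all large $N$, all these laws belong to $\mathcal P_{N,M}$.

Two subjects share a cell with probability $O(1/N)$, and otherwise their signs are independent. The mixture $E_\xi P_\xi^N$ is therefore within $O(1/N)$ of $\bar P_\vartheta^N$ in total variation.

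By (11), $\theta(P_\xi)$ has mean $\theta+\sigma\vartheta pV^\sigma+O(\vartheta^2)$. Its variance over $\xi$ is $O(\vartheta^2/N^3)$. Hence $\sigma\sqrt N\{\theta(P_\xi)-\theta\}>b$ with probability tending to one.

For such $\xi$, the event $\mathcal E_N=\{\sigma\sqrt N(U_N-\theta)<b\}$ implies that $U_N$ fails to cover $\theta(P_\xi)$. Local validity gives $\bar P_\vartheta^N(\mathcal E_N)\le\alpha+o(1)$.

**Step 6: the testing bound.** Under $P$,
$$\log\frac{d\bar P_\vartheta^N}{dP^N}=\frac v{\sqrt N}\sum_{i=1}^Ns_i-\frac{v^2}2Es^2+o_P(1).$$
The Neyman–Pearson lemma and Le Cam's third lemma yield
$$\limsup_{N\to\infty} P^N(\mathcal E_N)\le\Phi\{v(Es^2)^{1/2}-q_\alpha\}.$$
Let $Es^2\to p^2V^\sigma$ and $v\downarrow b/(pV^\sigma)$ to obtain the stated bound.

**Attainment.** Run Algorithm 1 with $\kappa_N=1/\log N$, using the nuisance functions of $P$ as the fits, with $\hat{\mathcal A}=\mathcal A^\circ$ and $\hat\rho=\rho$ on that set. Uniformly over $\mathcal P_{N,M}$, we have $\eta_N=O(N^{-1}\log N)$. Theorem 2 gives local validity, and Theorem 3 gives equality at $P$. ∎
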